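# A Dichotomy for Antipin's Differential Method with a Fixed Budget Constraint: Convergence or Approximately Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

We study the problem of finding $v^*\in\mathbb R^n$ such that

$$g(v^*,v^*)\le0,\qquad \langle F(v^*),w-v^*\rangle\ge0\quad\text{for all } w \text{ with } g(v^*,w)\le0. \tag{1.1}$$

Except in Theorem 2, the operator $F$ is affine and strongly monotone, and the coupling constraint is a single budget constraint

$$g(v,w)=\langle Av,w\rangle-1. \tag{1.2}$$

Here $A$ is a given real $d\times d$ matrix, bordered by zeros if $n>d$. Any positive budget can be normalized to $1$. We write $h(v)=g(v,v)$.

Antipin [1] proposed solving (1.1) by the feedback-controlled process

$$\begin{aligned}
\bar p&=\pi_+(p+\alpha h(v)), & \bar v&=v-\alpha\big(F(v)+\bar p\,\nabla_wg(v,v)\big),\\
\dot p+p&=\pi_+(p+\alpha h(\bar v)), & \dot v&=-\alpha\big(F(\bar v)+\bar p\,\nabla_wg(\bar v,\bar v)\big),
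\end{aligned} \tag{1.3}$$

where $\pi_+(t)=\max(t,0)$ and $\alpha>0$ is small. His convergence theorem requires $g$ to be symmetric and $h$ to be convex. For (1.2), this means that $A$ is symmetric and positive semidefinite. The same class of bilinear constraints is treated in [2]. It is natural to ask for which other matrices the theorem remains true.

The negative results known to us do not answer this question. Monotone problems with linear coupling constraints are PPAD-hard [3], but there the constraints vary with the instance. Attracting cycles occur in nonconvex min-max problems [4], and chaos occurs in bidding dynamics [5]. Arbitrary dynamics can be embedded in competitive systems [6] and approximated by replicator systems [7]. Prescribed jets can be realized on center manifolds of parabolic and delay equations [8–10]. The closest work in method is [10], where the amplitude equations at a multiple Hopf point are realized to any order. In [6–10], however, the nonlinear terms are chosen to fit the desired dynamics. In our problem they are fixed by $A$, and only a strongly monotone affine term is free. The idea of creating chaos through linear coupling appears in [11].

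We show that Antipin's theorem extends to no other constraint (1.2), apart from those that can never be active. For **each** remaining matrix $A$ and each smooth vector field $X$ on a closed manifold $N$, we construct a dimension $n$ and an affine strongly monotone $F$ with the following properties.

- Problem (1.1) has exactly one solution.
- For all small $\alpha$, process (1.3) has an attracting invariant manifold $N\times\mathbb T^r$. Up to a constant time factor, the motion along $N$ follows $X$ with an arbitrarily small prescribed $C^1$ error.
- At our choice, either the equilibrium is locally exponentially stable, or almost no trajectory converges to it.

We also show that the second property holds, with a nonlinear $F$, for every smooth scalar constraint that is convex in $w$ and whose two partial gradients are linearly independent at some point $(v,v)$ with $h(v)=0$.

## 2. BUDGET CONSTRAINTS

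Since (1.2) is affine in $w$, a point $v$ solves (1.1) if and only if there is a multiplier $p$ such that

$$F(v)+pAv=0,\qquad p\ge0,\qquad h(v)\le0,\qquad p\,h(v)=0. \tag{2.1}$$

Initial points of (1.3) are always taken with $p\ge0$. We distinguish three classes of matrices.

### 2.1. Symmetric Positive Semidefinite Matrices

In this case (2.1) is the Kuhn–Tucker system of the ordinary variational inequality on the convex set $\{h\le0\}$, which has the Slater point $0$. Hence (2.1) has a solution $(v^*,p^*)$.

The proof of [1, Theorem 1] shows that $|v-v^*|^2+\frac12|p-p^*|^2$ does not increase for small $\alpha$. It uses the Lipschitz constants and the bound on the multiplier only at the current and predicted points. These bounds are uniform for $\alpha\le1$ when the current point ranges over a sublevel set of this function. Thus, for any initial point and all sufficiently small $\alpha$, the trajectory stays in such a set, and that theorem gives convergence.

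### 2.2. Constraints That Are Never Active

Suppose that $\langle Av,v\rangle\le0$ for all $v$. Then $h\le-1$, so

$$-p\le\dot p\le-\min(p,\alpha),\qquad \bar p\le\pi_+(p-\alpha).$$

Hence $p\to0$, while $\bar p$ is bounded and vanishes after a finite time. Write $F(v)=M(v-v^*)$. From that time on, $\dot v=-\alpha(M-\alpha M^2)(v-v^*)$. Therefore $v\to v^*$ if $\alpha$ is small.

### 2.3. The Remaining Matrices

**Definition 1.** *A matrix $A$ is irregular if it is not symmetric positive semidefinite and $\langle Av,v\rangle>0$ for some $v$.*

For every $t>0$, the matrices

$$\begin{pmatrix}1&-t\\ t&1\end{pmatrix},\qquad \begin{pmatrix}1&0\\0&-t\end{pmatrix},\qquad \begin{pmatrix}0&0\\1&0\end{pmatrix}$$

are irregular. The first violates only symmetry, and the second only the convexity of $h$, in both cases by as little as we please. The third gives the constraint $v_1w_2\le1$ on the product of a price and a purchased quantity.

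On compact subsets of $\{p>0\}$, the projections in (1.3) are inactive for small $\alpha$. There the vector field of (1.3), divided by $\alpha$, differs by $O(\alpha)$ in $C^2$ from that of the system

$$\dot v=-F(v)-p\,\nabla_wg(v,v),\qquad \dot p=h(v). \tag{2.2}$$

We shall therefore construct invariant manifolds of (2.2) that survive perturbations.

## 3. ATTRACTING MANIFOLDS

**Definition 2.** *A closed invariant $C^2$ submanifold of a flow or a diffeomorphism is strongly attracting if there are numbers $\beta_2>2\beta_1>0$ such that the derivative of the time-$t$ map is $O(e^{\beta_1|t|})$ on its tangent bundle for all $t$, and is $O(e^{-\beta_2t})$ on its normal (quotient) bundle for $t\ge0$.*

Closed manifolds are compact and have no boundary. We use three classical results.

**(A) Regular perturbations** ([12]; [13, Theorem 4.1]). A strongly attracting manifold persists under $C^2$-small perturbations. The perturbed manifold is strongly attracting and tends to the original one in $C^2$ as the perturbation tends to zero. It attracts a neighborhood that does not depend on the perturbation, and it is the largest invariant subset of that neighborhood.

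**(B) Singular perturbations** [14]. Consider a smooth system

$$\dot a=\delta f(a,a',\delta),\qquad \dot a'=H_0a'+\delta f_1(a,a',\delta),$$

where $H_0$ is a Hurwitz matrix. Over any compact set of values of $a$, and for small $\delta>0$, it has a locally invariant graph $a'=\psi_\delta(a)$, with $\psi_\delta\to0$ in any prescribed $C^k$. The transversal contraction rate is bounded below independently of $\delta$. We call $\dot a=f(a,0,0)$ the reduced system.

**(C) Center manifolds** [15]. Suppose that the origin is an equilibrium of a smooth family of systems, and that at some parameter value its spectrum lies in the closed left half-plane. For any finite $k$, there is a locally invariant manifold through the origin that is $C^k$ jointly with the nearby parameters and is tangent to the center subspace at that value. The transversal contraction rate is uniformly positive near the origin.

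Fix $\varepsilon>0$, a closed smooth manifold $N$, and a smooth vector field $X$ on it. We embed $N$ in the open positive orthant of some $\mathbb R^r$ and measure norms by this embedding.

**Definition 3.** *A system reproduces $X$ if it has a strongly attracting manifold with $C^2$ coordinates $(x,\theta)\in N\times\mathbb T^r$ in which*

$$\dot x=\kappa\big(X(x)+R(x,\theta)\big),\qquad \kappa=\mathrm{const}>0,\qquad \|R\|_{C^1}<\varepsilon.$$

An equilibrium is of *stable type* if its Jacobian is Hurwitz. It is of *unstable type* if its Jacobian has an eigenvalue with positive real part.

In (A), embeddings and fields that are $C^2$-close induce $C^1$-close fields on $N\times\mathbb T^r$. In (B), the field on the graph, divided by $\delta$, tends in $C^2$ to the reduced field. Thus (A) applies on the graph, where the rates are $O(\delta)$ and are dominated by the transversal contraction. At an equilibrium $(a_0,0)$ common to all $\delta$, the eigenvalues are those of $H_0+o(1)$ and of $\delta(f_a+o(1))$. This proves the following.

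**Property 1.** *Reproduction of $X$, and the type of a common equilibrium, are preserved by sufficiently small $C^2$ perturbations. They also pass from the reduced system in (B) to the full system for small $\delta>0$.*

## 4. A SYSTEM WITH A SINGLE QUADRATIC TERM

For $k\in\mathbb Z^r$, let $|k|=\sum|k_j|$. Fix $\omega\in\mathbb R^r$ with $\inf_{k\ne0}|k|^r|\langle k,\omega\rangle|>0$. Consider the system

$$\begin{aligned}
\dot y&=y^2-y-m-\sum_l\gamma_l\operatorname{Re}\zeta_l+\phi,\qquad \phi=\sum_{j=1}^r(z_j+\bar z_j),\\
\dot m&=y,\qquad \dot\zeta_l=i\lambda_l\zeta_l+y,\qquad \dot z_j=i\omega_jz_j+i\rho y.
\end{aligned} \tag{4.1}$$

The variables $y,m$ are real, and $\zeta_l,z_j$ are complex. In this section a bar denotes conjugation. The parameters $\gamma_l$ are positive, and $\rho$ is small. The finitely many $\lambda_l$ are distinct positive numbers, none of the form $\langle k,\omega\rangle$. We shall make the quantities $I_j=|z_j|^2$ follow $X$.

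### 4.1. The Averaged Field

Put $\phi=0$ and linearize the equations for $(y,m,\zeta)$ at zero. The function $y^2+m^2+\sum\gamma_l|\zeta_l|^2$ then has derivative $-2y^2$. If $y\equiv0$, then

$$m+\sum_l\gamma_l\operatorname{Re}\big(\zeta_l(0)e^{i\lambda_lt}\big)\equiv0,$$

which forces $m=0$ and $\zeta=0$. By LaSalle's principle, this linear system is Hurwitz.

Apply (C) at $\rho=0$ and at a value $\gamma=\gamma^0$ to be chosen below. Near these values, (4.1) has an attracting center manifold that is a graph over a neighborhood of $z=0$. We take its smoothness as high as is needed below.

Let $y=y(z)$ be the first component of this graph at $\rho=0$. Write $z_j=\sqrt{I_j}\,e^{i\theta_j}$, and let a subscript $k$ denote the Fourier coefficient with respect to $\theta$. Invariance of the graph gives

$$y_0=0,\qquad (1+i\chi_k)y_k=(y^2)_k+\phi_k\quad(k\ne0), \tag{4.2}$$

where

$$\chi_k=\nu-\frac1\nu+\sum_l\frac{\gamma_l\nu}{\lambda_l^2-\nu^2},\qquad \nu=\langle k,\omega\rangle. \tag{4.3}$$

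The first relation in (4.2) comes from $\dot m=y$. Note that $\chi_{-k}=-\chi_k$.

By (4.1), $\dot I_j=-\rho\,y\,\partial_j\phi$, where $\partial_j=\partial/\partial\theta_j$. The averaged field is therefore

$$G_j(I)=-\int_{\mathbb T^r}y\,\partial_j\phi\,d\theta,$$

with normalized measure $d\theta$.

Fix an integer $K\ge1$. The monomial $z^a\bar z^{a'}$ belongs to the harmonic $k=a-a'$. Since $y(0)=0$, relations (4.2) determine the Taylor coefficients of $y$ recursively in the degree. Those of degree at most $2K$ are smooth functions of the finite odd real array $\chi=(\chi_k)_{0<|k|\le2K}$.

As a function of $z$, the field $G$ is invariant under rotations of the angles. Its Taylor polynomial of degree $2K+1$ is thus a polynomial $G^\chi(I)$ of degree at most $K$, which depends only on $\chi$. Each monomial of its $j$th component contains $z_j$ or $\bar z_j$, and hence $I_j$. Consequently, $G^\chi$ belongs to the space

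$$\mathcal P_K=\{P:\ \deg P_j\le K\ \text{ and }\ I_j\text{ divides }P_j,\quad j=1,\dots,r\}.$$

Substitute $\phi_k$ from (4.2) into $G_j=-\sum_k ik_j\,\overline{y_k}\,\phi_k$. The functions $y\,\partial_jy$ and $y\,\partial_j(y^2)$ have zero mean. Therefore, modulo terms of degree greater than $K$ in $I$,

$$G^\chi(I)=\sum_{0<|k|\le2K}\chi_k\,|y_k|^2\,k. \tag{4.4}$$

This is a relation of Manley–Rowe type [16]. It shows that $G^\chi=0$ at $\chi=0$. It also shows that the derivative at $\chi=0$ with respect to $\chi_k=-\chi_{-k}$ is the truncation of $2|y_k|^2k$.

For $\chi=0$, the recursion (4.2) makes all Taylor coefficients of $y$ nonnegative. The coefficient of a nonconstant monomial $z^a\bar z^{a'}$ is positive if $a$ and $a'$ have disjoint supports. Indeed, it equals $1$ in degree one, and in higher degrees we split off one factor and use induction. For $0<|k|\le K$, it follows that

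$$|y_k|^2=C_k\,I_1^{|k_1|}\cdots I_r^{|k_r|}+\text{terms of higher degree},\qquad C_k>0.$$

Let $I^a\mathbf e_j$, with $a_j\ge1$ and $|a|\le K$, be a basis element of $\mathcal P_K$. The vectors $k=a$ and $k'=a-2a_j\mathbf e_j$ have the same leading monomial $I^a$, and $k-k'=2a_j\mathbf e_j$. Hence the image of the differential contains $I^a\mathbf e_j$ plus terms of higher degree. Downward induction on the degree gives the key assertion.

**Property 2.** *The map $\chi\mapsto G^\chi\in\mathcal P_K$ vanishes at $\chi=0$, and its differential there is surjective.*

### 4.2. Choice of the Linear Part

Extend $X$ to a tubular neighborhood of $N$ so that $N$ becomes strongly attracting. For this, lift $X$ to the normal bundle by a metric connection and add a large linear contraction of the fibers. Denote the extension by $\tilde X$ and the tubular projection by $\operatorname{pr}$.

Approximate the functions $\tilde X_j/I_j$ in $C^2$ near $N$ by polynomials $f_j$ (compare [7]). Since $0\notin N$, we may also require all $f_j(0)$ to be negative, or all to be positive. Put $P_j=I_jf_j$, and fix $K$ with $P\in\mathcal P_K$. By (A), if the approximation is close enough, the field $P$ has a strongly attracting manifold that is a graph over $N$. In the coordinate $x=\operatorname{pr}(I)$, the field on it differs from $X$ by less than $\varepsilon$ in $C^1$.

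Next we choose the $\lambda_l$. The expression (4.3) is a reactance function in Foster's form [17], and we need an elementary interpolation property of such functions. Let $\nu_1,\dots,\nu_{n_0}$ be the numbers $|\langle k,\omega\rangle|$ for $0<|k|\le2K$, one for each pair $\pm k$. They are distinct. As $\lambda\to\nu_s\pm0$, the direction of the vector

$$W(\lambda)=\Big(\frac{\nu_1}{\lambda^2-\nu_1^2},\dots,\frac{\nu_{n_0}}{\lambda^2-\nu_{n_0}^2}\Big)$$

tends to $\pm\mathbf e_s$. We can therefore choose $2n_0$ admissible numbers $\lambda_l$ such that the vectors $W(\lambda_l)$ generate $\mathbb R^{n_0}$ as a convex cone. Every vector is then a combination of them with strictly positive coefficients: first subtract $\sum W(\lambda_l)$, and then expand the remainder.

Thus the affine map $\gamma\mapsto\chi$ is surjective and vanishes at some $\gamma^0$ with positive components. This is the value at which we take the center manifold. By Property 2 and the implicit function theorem, every sufficiently small element of $\mathcal P_K$ equals $G^\chi$ for some $\gamma$ near $\gamma^0$.

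As $\eta\to+0$, the polynomial $\eta^{K+1/2}P(I/\eta)$ has coefficients $O(\eta^{1/2})$. It therefore equals $G^\chi$ for some $\gamma=\gamma(\eta)\to\gamma^0$. The derivatives of $G-G^\chi$ of order $s\le2$ with respect to $z$ are $O(|z|^{2K+2-s})$, uniformly in $\gamma$ near $\gamma^0$. Hence

$$\eta^{-K-1/2}G(\eta I)=P(I)+O(\eta^{1/2}) \tag{4.5}$$

in $C^2$ on compact subsets of the open orthant.

Fix a small $\eta$. By (A), the system $\dot I=G(I)$ has a strongly attracting manifold $N'$. In the coordinate $x=\operatorname{pr}(I/\eta)$, its field is $\eta^{K-1/2}$ times a field at $C^1$ distance less than $\varepsilon$ from $X$. We take $\eta$ so small that $N'\times\mathbb T^r$ lies in the domain of the center manifold.

### 4.3. Return to the Original System

Near $N'\times\mathbb T^r$, the system on the center manifold is an $O(\rho)$ perturbation of $\dot I=0$, $\dot\theta=\omega$. By the choice of $\omega$, the operator $\sum\omega_j\partial_j$ can be inverted on functions of zero mean with the loss of a fixed number of derivatives. The usual averaging substitution, which is $O(\rho)$-close to the identity, therefore gives

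$$\dot I=\rho G(I)+O(\rho^2),\qquad \dot\theta=\omega+\rho\Theta(I)+O(\rho^2), \tag{4.6}$$

with remainders estimated in $C^2$.

Let $\Phi^s$ be the flow of $I'=G(I)$, $\theta'=\Theta(I)$. The manifold $N'\times\mathbb T^r$ is strongly attracting for $\Phi^s$. Indeed, the normal derivative is unchanged. The additional tangential derivative $\partial\theta(s)/\partial I(0)$ is the integral of a quantity $O(e^{\beta_1|s|})$ and obeys the same estimate.

Pass in (4.6) to the time $s=\rho t$ and the angles $\theta-\omega t$. For $0\le s\le1$, we find that the time-$s/\rho$ map of (4.6) is $\Phi^s$ followed by the translation $\theta\mapsto\theta+\omega s/\rho$, up to $O(\rho)$ in $C^2$. By recurrence of the linear flow on the torus, we can let $\rho\to+0$ along a sequence for which $\omega/\rho\to0$ in $\mathbb T^r$. The time-$1/\rho$ maps then tend to $\Phi^1$ in $C^2$. By (A), they have strongly attracting manifolds $\mathcal M_\rho\to N'\times\mathbb T^r$.

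The images of $\mathcal M_\rho$ at intermediate times are invariant under the time-$1/\rho$ map and stay close to $N'\times\mathbb T^r$. By the maximality in (A), they lie in $\mathcal M_\rho$. Thus $\mathcal M_\rho$ is invariant under the flow. Its rates within the center manifold are of order $\rho$, so it is strongly attracting in the whole phase space as well.

Use $x=\operatorname{pr}(I/\eta)$ and $\theta$ as coordinates on $\mathcal M_\rho$. Then $\dot x$ is computed from the first equation in (4.6) alone, and $\dot x/\rho$ tends in $C^1$ to the field on $N'$. Hence (4.1) reproduces $X$ for small $\rho$ in our sequence.

At the origin, the simple eigenvalues $i\omega_j$ move to

$$i\omega_j+\frac{i\rho}{1+i\chi_{\mathbf e_j}}+O(\rho^2).$$

By (4.4), their real parts are $\frac\rho2\,\partial G_j/\partial I_j(0)+O(\rho^2)$, which has the sign of $f_j(0)$. Apart from their conjugates, the other eigenvalues remain in the left half-plane. So the type of the origin can be prescribed.

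Finally, add the terms $-\sigma\zeta_l$ and $-\sigma z_j$ to the corresponding equations, with $\sigma>0$ small enough for Property 1. Collect the real and imaginary parts of $\zeta$ and $z$ into a vector $Z$. We arrive at the following assertion.

**Property 3.** *There exist vectors $B,C$ and a matrix $L$ with $L+L^\top=2\sigma\,\mathrm{Id}$, $\sigma>0$, such that the system*

$$\dot y=y^2-y-m+\langle C,Z\rangle,\qquad \dot m=y,\qquad \dot Z=-LZ+yB \tag{4.7}$$

*reproduces $X$ on a manifold contained in $\{Z\ne0\}$. The origin can be made of either type.*

## 5. REDUCTION TO A SADDLE–NODE

### 5.1. A Degenerate Equilibrium in the Plane

Let $A$ be an irregular $2\times2$ matrix. For $h(v^*)=0$ and $p^*>0$, put

$$b=Av^*,\qquad c=(A+A^\top)v^*,\qquad F_0(v)=M_0(v-v^*)-p^*b,\qquad T=M_0+p^*A.$$

In the variables $Y=(\Delta,q)=(v-v^*,p-p^*)$, system (2.2) with $F=F_0$ becomes

$$\dot Y=JY+Q(Y),\qquad J=\begin{pmatrix}-T&-b\\c^\top&0\end{pmatrix},\qquad Q(Y)=\big(-qA\Delta,\ \langle A\Delta,\Delta\rangle\big).$$

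The characteristic polynomial of $J$ is

$$s^3+(\operatorname{tr}T)s^2+\big(\det T+\langle b,c\rangle\big)s+\langle c,(\operatorname{adj}T)b\rangle. \tag{5.1}$$

We want $F_0$ to be strongly monotone and the coefficients of $s^2$ and $s$ to be positive. We also want vectors $\xi,\ell$ with $J\xi=0$, $J^\top\ell=0$, and $\langle\ell,Q(\xi)\rangle\ne0$.

*Let $A$ be nonsymmetric.* Take any $v^*$ with $h(v^*)=0$. The vector $2b-c=(A-A^\top)v^*$ is nonzero and orthogonal to $v^*$, whereas $\langle c,v^*\rangle=2$. So $b,c$ form a basis. Let $b',c'$ be the dual basis, and set

$$T=t_1bb^\top+t_2cc^\top,\qquad \xi=(b',-t_1),\qquad \ell=(c',t_2).$$

Then $J\xi=0$, $J^\top\ell=0$, and

$$\langle\ell,Q(\xi)\rangle=\langle Ab',\,t_1c'+t_2b'\rangle.$$

We have $Ab'\ne0$, because $\langle Ab',v^*\rangle=\langle b',c-b\rangle=-1$. Hence we can take large $t_1,t_2>0$ for which this expression is nonzero and $\det T+\langle b,c\rangle>0$. The matrix $T$ is positive definite, so $M_0=T-p^*A$ is strongly monotone for small $p^*>0$.

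*Let $A$ be symmetric.* In an orthonormal basis, $A=\operatorname{diag}(a_1,-a_2)$ with $a_1,a_2>0$. Set

$$v^*=a_1^{-1/2}\mathbf e_1,\quad p^*=1,\quad T=\begin{pmatrix}t&1\\0&0\end{pmatrix},\quad \xi=(\mathbf e_2,-a_1^{-1/2}),\quad \ell=(\mathbf e_2,0).$$

Again $J\xi=0$ and $J^\top\ell=0$. Moreover, $\langle\ell,Q(\xi)\rangle=-a_2a_1^{-1/2}$, and (5.1) equals $s(s^2+ts+2a_1)$. The matrix $M_0=T-A$ is strongly monotone for large $t$.

In both cases zero is a simple eigenvalue. We may therefore rescale $\xi$ and $\ell$ so that $\langle\ell,\xi\rangle=\langle\ell,Q(\xi)\rangle=1$.

Take $u\perp v^*$ with $|u|=|v^*|$, and put $U=(u,0)$. Since $\operatorname{adj}(uu^\top)=v^*v^{*\top}$, replacing $T$ by $T+t_0uu^\top$ changes the constant term of (5.1) to $t_0\langle c,v^*\rangle\langle b,v^*\rangle=2t_0$. The derivative of the zero eigenvalue with respect to $t_0$ is thus negative. By the perturbation formula for a simple eigenvalue, this derivative equals $-\langle\ell,U\rangle\langle U,\xi\rangle$. Rescaling $u$, we obtain the following.

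**Property 4.** *For every irregular $2\times2$ matrix, there exist $v^*$, $p^*>0$, and a strongly monotone $F_0$ such that $J$ has a simple zero eigenvalue and two eigenvalues in the open left half-plane. Its null vectors $\xi,\ell$ and a vector $U=(u,0)$ with $u\perp v^*$ can be chosen so that*

$$\langle\ell,\xi\rangle=\langle\ell,Q(\xi)\rangle=\langle\ell,U\rangle\langle U,\xi\rangle=1. \tag{5.2}$$

### 5.2. Uniqueness of the Solution

Now let $d$ be arbitrary. Fix $v^*$ with $h(v^*)=0$, a number $p^*>0$, and a strongly monotone $d\times d$ matrix $M_1$. Define $b,c$ as above, and consider the operator

$$F(v)=(M_1+H)(v-v^*)-p^*b,\qquad H=H^\top,\qquad Hv^*=0. \tag{5.3}$$

Suppose that (2.1) has solutions $(v,p)\ne(v^*,p^*)$ for a sequence of matrices $H$ whose least eigenvalues on $(v^*)^\perp$ tend to $+\infty$. Let $v'$ be the component of $v$ orthogonal to $v^*$. Multiplying the equation in (2.1) by $v$ and using $p\langle Av,v\rangle=p$, we get

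$$\langle M_1(v-v^*),v\rangle+\langle Hv',v'\rangle+p=p^*\langle b,v\rangle.$$

Hence $v$ and $p$ are bounded, and $v'\to0$. Along a subsequence, $v\to tv^*$ with $t^2\le1$, and $p\to p_\infty$. Multiplying the same equation by $v^*$ and passing to the limit gives

$$p_\infty t=p^*+(1-t)\langle M_1v^*,v^*\rangle>0.$$

Thus $p_\infty>0$ and $t>0$, and complementarity yields $t=1$.

For late terms of the subsequence, $h(v)=0$, that is, $\langle c,\Delta\rangle=-\langle A\Delta,\Delta\rangle$. Since $\Delta\to0$ and $\langle c,v^*\rangle=2$, it follows that $|\Delta|=O(|v'|)$. The equation in (2.1) reads

$$(M_1+H+pA)\Delta+qb=0.$$

Multiplication by $v^*$ gives $q=O(|\Delta|)$. Multiplication by $\Delta$ then gives $\langle Hv',v'\rangle=O(|v'|^2)$, with a constant independent of $H$. So eventually $v'=0$, $\Delta=0$, and $q=0$. This contradiction proves the next assertion.

**Property 5.** *There is a number $\Lambda_0=\Lambda_0(A,M_1,v^*,p^*)$ such that $(v^*,p^*)$ is the only solution of (2.1) for the operator (5.3) whenever $H\ge\Lambda_0\,\mathrm{Id}$ on $(v^*)^\perp$.*

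## 6. TRAJECTORIES OF THE CONTROLLED PROCESS

**Theorem 1.** *Let $A$ be an irregular matrix, let $X$ be a smooth vector field on a closed manifold $N$ embedded in the open positive orthant of $\mathbb R^r$, and let $\varepsilon>0$. Then there exist $n\ge d$, an affine strongly monotone operator $F$ on $\mathbb R^n$, a nonempty open set $\mathcal U$ of initial points, and numbers $\kappa,\alpha_0>0$ such that the following hold for all $0<\alpha<\alpha_0$.*

*(a) Problem (1.1), (1.2) has exactly one solution $v^*$, and its multiplier $p^*$ is unique.*

*(b) Process (1.3) has a strongly attracting manifold $\mathcal M_\alpha\cong N\times\mathbb T^r$ on which*

$$\dot x=\alpha\kappa\big(X(x)+R_\alpha(x,\theta)\big),\qquad \|R_\alpha\|_{C^1}<\varepsilon.$$

*It attracts all trajectories starting in $\mathcal U$, and $v\ne v^*$ everywhere on it.*

*(c) The operator $F$ can be chosen so that $(v^*,p^*)$ is locally exponentially stable. Alternatively, it can be chosen so that the initial points of trajectories converging to $(v^*,p^*)$ form a set of Lebesgue measure zero.*

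**Proof.** First we choose a plane $E\subset\mathbb R^d$ on which the form $\langle Av,w\rangle$ has an irregular matrix. If $A$ is symmetric, take the span of two eigenvectors with eigenvalues of opposite signs. Otherwise, the open cone $\{\langle Av,v\rangle>0\}$ contains a vector $v$ with $(A-A^\top)v\ne0$. Take the span of $v$ and $(A-A^\top)v$.

Apply Property 4 in $E$, and take $L,B,C$ from Property 3 with the desired type of equilibrium. Introduce new primal variables $\hat m,\hat Z$, which do not enter the constraint. For $v=v^*+\Delta\in E$, define

$$F(v,\hat m,\hat Z)=\begin{pmatrix}
F_0(v)+\delta\big(\langle u,\Delta\rangle+\hat m-\langle C,\hat Z\rangle\big)u\\[2pt]
\tau\hat m-\delta\langle u,\Delta\rangle\\[2pt]
\delta\big(L\hat Z-\langle u,\Delta\rangle B\big)
\end{pmatrix}. \tag{6.1}$$

The quadratic form of its linear part is

$$\langle M_0\Delta,\Delta\rangle+\delta\langle u,\Delta\rangle^2+\tau\hat m^2+\delta\sigma|\hat Z|^2-\delta\langle u,\Delta\rangle\langle B+C,\hat Z\rangle.$$

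Let $\mu$ be the strong monotonicity constant of $F_0$. The form is positive definite for every $\tau>0$, provided that $\delta>0$ and $\delta|u|^2|B+C|^2<4\mu\sigma$.

Consider system (2.2) for the operator (6.1), at first with $\tau=0$. Substitute

$$Y=\delta(y\xi+Y_s),\quad \langle\ell,Y_s\rangle=0,\qquad \hat m=\delta\langle U,\xi\rangle m,\qquad \hat Z=\delta\langle U,\xi\rangle Z.$$

Then $\dot Y_s=JY_s+O(\delta)$, and $J$ is Hurwitz on $\ell^\perp$. The derivatives of $y,m,Z$ contain the factor $\delta$. By (5.2), at $Y_s=0$ they are

$$\dot y=\delta\big(y^2-y-m+\langle C,Z\rangle\big),\qquad \dot m=\delta y,\qquad \dot Z=\delta(-LZ+yB).$$

We have a system of the form (B) with reduced system (4.7). By Property 1, it reproduces $X$ for small $\delta$. Its attracting manifold lies in $\{\hat Z\ne0\}$, and also in $\{p>0\}$, since $p-p^*=O(\delta)$ on it. Fix such a $\delta$. All this remains true for small $\tau>0$.

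If $d>2$, let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $E^\perp$. Evaluate (6.1) at the $E$-component of $v$, and append the $E^\perp$-component

$$\Lambda\,\Pi v-p^*\,\Pi Av^*.$$

The operator remains affine and strongly monotone. In the time $\Lambda t$, system (2.2) has the form (B), with small parameter $1/\Lambda$ and fast variable $\Pi v$. Its reduced system is the one just constructed. Hence it reproduces $X$ for all sufficiently large $\Lambda$. Throughout, $(v^*,0,0;p^*)$ remains an equilibrium of the prescribed type.

To prove (a), eliminate $\hat m$ and $\hat Z$ from (2.1) by setting the last two components of (6.1) equal to zero. What remains is system (2.1) in $\mathbb R^d$ for the operator (5.3), with $M_1=M_0\oplus\mathrm{Id}$ and

$$H=\Big(\delta+\frac{\delta^2}{\tau}-\delta\langle C,L^{-1}B\rangle\Big)uu^\top+(\Lambda-1)\Pi.$$

Here $Hv^*=0$ because $u\perp v^*$. Taking $\tau$ small and then $\Lambda$ large, we meet the condition of Property 5 together with all the earlier requirements. This proves (a). We now denote the solution $(v^*,0,0)$ simply by $v^*$.

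The attracting manifold and the equilibrium lie in $\{p>0\}$. Near them, the field of (1.3) divided by $\alpha$ is an $O(\alpha)$ perturbation of (2.2) in $C^2$. Property 1 and (A) give (b), with $\kappa$ and $\mathcal U$ independent of $\alpha$. We have $v\ne v^*$ on $\mathcal M_\alpha$ because $\hat Z\ne0$ there.

The type of the equilibrium is preserved as well. The stable type gives the first alternative in (c). For the unstable type, every trajectory converging to the equilibrium eventually lies in a local center-stable manifold [15], which has positive codimension. The right-hand side of (1.3) is locally Lipschitz, so its time-$j$ maps are locally bi-Lipschitz on their domains. The union of the preimages of this manifold for $j=0,1,2,\dots$ therefore has measure zero. $\square$

Together with Sections 2.1 and 2.2, Theorem 1 gives an exact criterion.

**Corollary 1.** *For a fixed matrix $A$, the following are equivalent.*

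*(i) For every $n\ge d$, every affine strongly monotone $F$ for which (1.1), (1.2) has a unique solution, and every initial point with $p\ge0$, the trajectory $v(t)$ of (1.3) converges to that solution for all sufficiently small $\alpha$.*

*(ii) Either $A$ is symmetric and positive semidefinite, or $\langle Av,v\rangle\le0$ for all $v$.*

Some dynamics survive the approximation error exactly.

**Corollary 2.** *Let $A$ be irregular, and let $S$ be a hyperbolic automorphism of $\mathbb T^k$. There is an affine strongly monotone $F$, for which (1.1), (1.2) has a unique solution, such that for all small $\alpha$ the map $S$ is a topological factor of a return map on an attracting manifold of (1.3). In particular, the process has positive topological entropy on that manifold.*

**Proof.** Let $X$ be the suspension field on the mapping torus $N$ of $S$. For small $\varepsilon$, the field on $\mathcal M_\alpha$ and all its convex combinations with $(X,0)$ are transversal to the fibers $\mathbb T^k\times\mathbb T^r$. The return map is therefore homotopic to $S\times\mathrm{id}$.

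We use Franks's theorem [18]: if $f$ is a homeomorphism of a closed manifold and $\psi$ is a continuous map from it to $\mathbb T^k$ with $\psi f$ homotopic to $S\psi$, then $\psi'f=S\psi'$ for some $\psi'$ homotopic to $\psi$. Apply it to the return map and the projection onto $\mathbb T^k$. The map $\psi'$ is onto, since its restriction to $\mathbb T^k\times\{0\}$ has degree one. $\square$

The proof in [1] rests on the identity $\nabla_vg(v,v)=\nabla_wg(v,v)$. Our last result shows that, for any scalar constraint, convergence for all strongly monotone operators requires these two vectors to be at least collinear on $\{h=0\}$.

**Theorem 2.** *Let $g$ be a smooth real function on $\mathbb R^d\times\mathbb R^d$, convex in $w$. Suppose that $\nabla_vg(v^*,v^*)$ and $\nabla_wg(v^*,v^*)$ are linearly independent at some point with $h(v^*)=0$. Then, for any $N,X,\varepsilon$ as in Theorem 1, there exist $n\ge d$ and a smooth, Lipschitz, strongly monotone operator $F$ on $\mathbb R^n$ such that (1.1) is solvable and process (1.3) reproduces $X$ for all small $\alpha$. Here $g$ acts on the first $d$ coordinates.*

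**Proof.** Put $b=\nabla_wg(v^*,v^*)$, $c=\nabla h(v^*)$, and $E=\operatorname{span}(b,c)$. We work first in the plane $v^*+E$, projecting $\nabla_wg(v,v)$ onto $E$. Let $A_*$ be the Jacobian of this projected field at $v^*$.

Choose $T,\xi,\ell$ by the formulas for the nonsymmetric case of Section 5.1, with $t_1,t_2$ large. Put $M_0=T-p^*A_*$ with $p^*>0$ small, and define $F_0$ as before. Then $J$ has the spectrum described in Property 4.

Let $Q$ be the quadratic Taylor term of the resulting system. If $\langle\ell,Q(\xi)\rangle=0$, add to $F_0$ a small multiple of $\langle b,\Delta\rangle^2c$, smoothly cut off away from $v^*$. This makes that coefficient nonzero and preserves both $J$ and strong monotonicity. Since $b'$ and $c'$ are independent, the product $\langle u,b'\rangle\langle u,c'\rangle$ takes every real value as $u$ ranges over $E$. Hence (5.2) can be arranged.

Now use (6.1), append the component $\Lambda\Pi(v-v^*)$, and repeat the proof of Theorem 1(b). The Taylor terms of degree three and higher do not affect the reduced system. The point $(v^*,0,0)$ solves (1.1), because it satisfies the Kuhn–Tucker conditions and $g$ is convex in $w$. $\square$

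The proof of Theorem 1 uses only that the field of the process is locally Lipschitz and, after division by $\alpha$, tends to (2.2) in $C^2$ on compact subsets of $\{p>0\}$. Removing the feedback, or adding any fixed number of prediction steps of the same kind, therefore leaves the conclusion unchanged. The symmetrization of constraints suggested in [1, Section 4] does not solve these problems either. For nonsymmetric $A$, the vector $F(v^*)=-p^*Av^*$ in our examples is not collinear with $(A+A^\top)v^*$. So the original and the symmetrized problems have no common solution.

The construction is qualitative. The dimension and the condition number of $F$ depend on $A$, $X$, and $\varepsilon$, and we give no bounds for them. The operator $F$ is not a gradient, and the attracting manifold, though disjoint from the equilibrium, lies close to it.
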